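\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\E}{\mathbf E}
\newcommand{\rd}{\mathrm d}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}

\title{A Short Proof of the Optimal Variational Risk Bound\\ for Dynamic Latent Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Zhao, Bhattacharya, Pati and Mallick that structured mean-field inference adapts to the unknown smoothness of a dynamic latent space network model. Its proof rests on the probability that a Gaussian random walk stays near the true trajectory, which is estimated through a Gaussian shift inequality and a small ball theorem for Gaussian processes. We give a self-contained proof that uses neither. Adding a restoring drift to the walk produces an explicit member of the variational family that stays near the truth, and completing a square bounds its density pointwise against the prior. One moment identity then supplies everything that is needed about the likelihood. The theorem is recovered in full, in a finite-sample form with exponentially small failure probability.
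\end{abstract}

\section{Introduction}

Networks observed repeatedly over time are often described by giving each node an unobserved position that moves in a Euclidean space. This approach began with the static model of \citet{hoff2002}, and dynamic versions were developed by \citet{sarkar2005} and \citet{sewell2015}, among others. Since the number of unknowns grows with both the size and the duration of the network, the posterior is often replaced by a variational approximation \citep{liu2022,zhao2024}. This article concerns the proof that such an approximation keeps the statistical accuracy of the posterior.

To fix the setting, take $n\ge2$ nodes and $T\ge 2$ time points. The data are $\Y=\{Y_{ijt}:i\ne j,\ 1\le t\le T\}$, the latent positions are $\X=\{\bx_{it}\}$ with $\bx_{it}\in\mathbb R^d$, and the law of $Y_{ijt}$ depends on $\theta_{ijt}=\bx_{it}^\top\bx_{jt}$. Given two scales $\sigma_0$ and $\tau$, the nodes follow independent Gaussian random walks a priori,
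\begin{equation}\label{eq:prior}
\bx_{i1}\sim\mathcal N(\boldsymbol 0,\sigma_0^2\mathbb I_d),\qquad
\bx_{it}\mid\bx_{i(t-1)}\sim\mathcal N(\bx_{i(t-1)},\tau^2\mathbb I_d),
\end{equation}
and the scales have independent priors with fixed positive hyperparameters,
\begin{equation}\label{eq:scales}
\sigma_0^2\sim\mbox{Inverse-Gamma}(a_{\sigma_0},b_{\sigma_0}),\qquad
\tau^2\sim\mbox{Gamma}(c_\tau,d_\tau).
\end{equation}

The structured mean-field (SMF) family makes the nodes and the scales independent, but allows dependence over time. The main theorem of \citet[Theorem~8]{zhao2024} bounds the risk of the best SMF approximation to the fractional posterior. As in the general theory of \citet{alquier2020} and \citet{yang2020}, the task is to exhibit one candidate in the family that is near the truth and not too far from the prior. Zhao et al.\ truncate the prior to a tube around the true trajectories, so they must bound the prior mass of that tube from below. They center the tube by an Anderson-type shift inequality, interpolate the walk to continuous time, and apply the small ball theorem of \citet{shao1993}. Their argument also needs two moments of the log-likelihood ratio, a decomposition of the Kullback--Leibler (KL) divergence along the hierarchy, and a comparison through the Hellinger distance; see their Appendices A.2, A.3, A.5, A.6 and A.8. Related bounds have since been obtained for spline priors \citep{loyal2024} and, building on the same tools, for Gibbs posteriors \citep{loyal2025}. We know of no other proof of the theorem itself.

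In this article the candidate is the random walk \emph{steered} toward the truth by a drift that blows up at the walls of the tube. Its density is an explicit product, so there is no normalizing probability to estimate.

Several ideas are borrowed. Up to a constant factor, the drift is that of Brownian motion conditioned to stay in an interval \citep{knight1969}, which was used for tubes around moving paths by \citet{harris2012}. Evaluating a singular drift implicitly, to keep a discrete scheme inside its domain, is familiar in numerical analysis \citep{alfonsi2013,neuenkirch2014}. The passage from a candidate to a risk bound, which we reprove in one display, follows \citet{bhattacharya2019}, \citet{alquier2020} and \citet{yang2020}; Alquier and Ridgway also observe that candidates other than the truncated prior can ease calculations. Bounded density ratios and R\'enyi divergences of order above one appear in the conditions of \citet{zhang2020}. Confining $\tau^2$ to a short one-sided interval is taken from \citet{zhao2024}.

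The simplification has three parts.
\begin{enumerate}
\item One pointwise inequality (Lemma~\ref{lem:walk}), proved by completing a square, replaces the shift inequality, the passage to continuous time and the small ball theorem.
\item Because that inequality is pointwise, the hierarchical prior is handled by multiplying density ratios. The same candidate serves when the prior is restricted to bounded positions.
\item One identity (Lemma~\ref{lem:moment}) covers both likelihoods and replaces the KL neighborhoods, the variance calculation and the Hellinger comparison.
\end{enumerate}
Beyond calculus, the proof uses only the inequalities of Jensen and Markov.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean norm, $\phi_s$ for the $\mathcal N(0,\,s^2)$ density, and $\Delta u_t=u_t-u_{t-1}$. A variational distribution and its density share a symbol, and $\E$ is expectation over the data under the truth. Constants, including those implied by $\lesssim$ and $O(\cdot)$, depend only on $d$, the hyperparameters in \eqref{eq:scales}, and the quantities $\alpha,\sigma,C,C_0$ introduced below.

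\section{Variational Risk in Dynamic Latent Space Models}

We recall the setting of \citet{zhao2024}, and then state the key lemma and the theorem. The proofs are in the appendix.

\subsection{Modeling Framework}

Let $\X^*=\{\bx^*_{it}\}$ be the true positions and $\theta^*_{ijt}=\bx_{it}^{*\top}\bx^*_{jt}$. As in the theoretical part of that paper, the intercept is fixed at zero. The edges are independent, with
\begin{equation}\label{eq:model}
Y_{ijt}\sim\mathcal N(\theta^*_{ijt},\sigma^2)
\qquad\mbox{or}\qquad
Y_{ijt}\sim\mbox{Bernoulli}\bigl\{1/(1+e^{-\theta^*_{ijt}})\bigr\},
\end{equation}
where $\sigma$ is known. For constants $C,C_0>0$ and a smoothness level $L\ge0$ that may depend on $n$ and $T$, we assume
\begin{equation}\label{eq:truth}
\max_{i,t}\|\bx^*_{it}\|_2\le C,\qquad
\max_{i,\,t\ge2}\|\bx^*_{it}-\bx^*_{i(t-1)}\|_2\le \frac{C_0L}{nT}.
\end{equation}
Zhao et al.\ also require the total length of the trajectories to be at most $L$, which we do not use.

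The symbol $\Pi$ denotes either the joint law of $(\X,\tau^2,\sigma_0^2)$ under \eqref{eq:prior}--\eqref{eq:scales}, or the \emph{restricted prior}, which is that law conditioned on
\[
B=\Bigl\{\max_{i,t}\|\bx_{it}\|_2\le C\Bigr\}.
\]
Their restriction uses a constant radius $C_4>\max_{i,t}\|\bx_{it}^*\|_2$. It is covered by taking $C=C_4$, for which \eqref{eq:truth} still holds.

\medskip
\noindent\textbf{Fractional posterior:} Fix $\alpha\in(0,1)$ and let $R(\X)=P(\Y\mid\X)/P(\Y\mid\X^*)$ be the likelihood ratio. The fractional posterior and the R\'enyi divergence are\footnote{Exchanging the two arguments of $D_\alpha$ changes it by at most a constant factor, because $a\mapsto-\log\E R^a$ is concave on $[0,1]$ and vanishes at both ends.}
\[
\rd\Pi_\alpha=\frac{R^\alpha\,\rd\Pi}{Z},\quad Z=\int R^\alpha\,\rd\Pi,
\qquad
D_\alpha(\X,\X^*)=\frac{1}{\alpha-1}\log\E\{R(\X)^\alpha\}.
\]
Both likelihoods are positive and bounded in $\X$, so $0<Z<\infty$.

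\subsection{The Structured Mean-field Family}

Let $\bx_{i\cdot}=(\bx_{i1},\dots,\bx_{iT})$. The SMF family consists of all densities of the form
\begin{equation}\label{eq:smf}
q(\X,\tau^2,\sigma_0^2)=q(\tau^2)\,q(\sigma_0^2)\prod_{i=1}^n q_i(\bx_{i\cdot}),
\end{equation}
and $\hat q$ denotes any global minimizer of $\KL{q}{\Pi_\alpha}$ over this family.

\subsection{Theoretical Results for SMF}

Each coordinate of each trajectory in our candidate will be drawn from the following density.

\begin{lemma}[Random walk steered along a path]\label{lem:walk}
For any $m\in\mathbb R^T$ and $s,\delta>0$, there is a probability density $f$ on $\mathbb R^T$ that vanishes unless $\max_t|x_t-m_t|<\delta$ and satisfies
\begin{equation}\label{eq:walk}
f(x)\le\exp\Biggl\{\frac{\pi^2Ts^2}{\delta^2}+\sum_{t=2}^T\frac{(\Delta m_t)^2}{s^2}\Biggr\}\,
\phi_s(x_1-m_1)\prod_{t=2}^T\phi_s(\Delta x_t).
\end{equation}
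\end{lemma}

The first term in the exponent is the cost of confining the walk, and the second is the cost of following the path. No relation between the step size $s$ and the width $\delta$ is assumed, so smooth and rough truths are treated together.

\begin{theorem}[Variational risk bound for SMF]\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:truth}, and suppose that
\[
\epsilon_{n,T}:=\frac{L^{1/3}}{T^{1/3}n^{2/3}}+\sqrt{\frac{\log(nT)}{nT}}\le1 .
\]
For either choice of $\Pi$, with $P_{\X^*}$ probability at least $1-2\exp(-n^2T\epsilon_{n,T}^2)$,
\begin{equation}\label{eq:renyi}
\frac1{n(n-1)T}\int D_\alpha(\X,\X^*)\,\rd\hat q\lesssim\epsilon_{n,T}^2 .
\end{equation}
If the prior is restricted, or the likelihood is Gaussian, then on the same event
\begin{equation}\label{eq:square}
\int\frac1{n(n-1)T}\sum_{t=1}^T\sum_{i\ne j}
\bigl(\bx_{it}^\top\bx_{jt}-\bx_{it}^{*\top}\bx^*_{jt}\bigr)^2\,\rd\hat q\lesssim\epsilon_{n,T}^2 .
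\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~8 of \citet{zhao2024}: their hypothesis $L=o(Tn^2)$ gives $\epsilon_{n,T}\to0$, and the failure probability is at most $2(nT)^{-n}\to0$.

The rate can be read off from \eqref{eq:walk}. Each position enters about $n$ edges, so accuracy $\epsilon$ allows a cost of order $n\epsilon^2$ per node and time point. With $\delta$ of order $\epsilon$, confinement meets this budget at $s^2=n\epsilon^4$. Following the truth then meets it as soon as $L/(nT)\le n\epsilon^3$, which gives the first term of $\epsilon_{n,T}$. The second term pays for the initial positions.

\section{Discussion}

The proof gives two further results with no new work. First, since KL divergence is nonnegative, display \eqref{eq:chain} also shows that $\log\int e^{(1-\alpha)D_\alpha}\rd\Pi_\alpha\lesssim n^2T\epsilon_{n,T}^2$ on the event of the theorem. Markov's inequality turns this into contraction of the fractional posterior itself \citep[Theorem~4]{zhao2024}. Second, if every node has its own pair of scales, the contribution \eqref{eq:scalecost} is multiplied by $n$. It remains $O(n^2T\epsilon_{n,T}^2)$, so Theorem~\ref{thm:main} holds for nodewise scales as well.

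Like the original theorem, the result concerns the global optimizer for the exact likelihood, and it says nothing about the convergence of coordinate ascent. Optimality is used only through the comparison of $\hat q$ with one explicit candidate. The bounds therefore hold for any approximation whose objective value is at least as good as that candidate's.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:walk}}

\begin{proof}
On $(-\delta,\delta)$ define
\begin{equation}\label{eq:g}
g(z)=\frac{2\pi s^2}{\delta}\tan\frac{\pi z}{2\delta},
\qquad\mbox{so that}\qquad
g'=\frac{\pi^2s^2}{\delta^2}+\frac{g^2}{4s^2}.
\end{equation}
Put $x_0=m_0=m_1$. With $\xi_1,\dots,\xi_T$ independent standard normal variables, generate $x_1,\dots,x_T$ by
\[
x_t+g(x_t-m_t)=x_{t-1}+s\xi_t .
\]
As a function of $x_t$, the left side is a smooth increasing bijection from $(m_t-\delta,m_t+\delta)$ onto $\mathbb R$. Hence $x_t$ is well defined and lies in that interval. Writing $z_t=x_t-m_t$ and $g_t=g(z_t)$, the joint density on the tube is
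\[
f(x)=\prod_{t=1}^T\{1+g'(z_t)\}\,\phi_s(\Delta x_t+g_t).
\]
By $\log(1+u)\le u$, then \eqref{eq:g} and $\Delta x_t=\Delta m_t+\Delta z_t$,
\begin{align*}
\log\frac{f(x)}{\prod_{t=1}^T\phi_s(\Delta x_t)}
&\le\sum_{t=1}^T\Bigl\{g'(z_t)-\frac{g_t^2+2g_t\Delta x_t}{2s^2}\Bigr\}\\
&=\frac{\pi^2Ts^2}{\delta^2}
+\frac1{s^2}\sum_{t=1}^T\Bigl\{(\Delta m_t)^2-\bigl(\Delta m_t+\tfrac12g_t\bigr)^2-g_t\Delta z_t\Bigr\}.
\end{align*}
The primitive $G(z)=\int_0^zg$ is convex and nonnegative, and $z_0=0$, so
\[
\sum_{t=1}^T g_t\Delta z_t\ge\sum_{t=1}^T\{G(z_t)-G(z_{t-1})\}=G(z_T)\ge0 .
\]
Both subtracted terms may therefore be dropped. Since $\Delta m_1=0$ and $\Delta x_1=x_1-m_1$, this proves \eqref{eq:walk}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\epsilon=\epsilon_{n,T}$, and set
\[
\Lambda=n^2T\epsilon^2,\qquad s^2=n\epsilon^4,\qquad \delta=C\epsilon/\sqrt d .
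\]
The definition of $\epsilon$, together with $\epsilon\le1\le\log(nT)$, gives
\begin{equation}\label{eq:rate}
L/(nT)\le n\epsilon^3,\qquad n\log(nT)\le\Lambda,\qquad 1/(nT^2)\le s^2\le n .
\end{equation}

\smallskip
\noindent\textbf{The candidate.}
Under $\bar q$, let the two scales and the $nd$ scalar coordinate paths of $\X$ be independent. Take $\sigma_0^2$ uniform on $[1,2]$ and $\tau^2$ uniform on $[s^2,(1+1/T)s^2]$. Draw each coordinate path from Lemma~\ref{lem:walk}, with $m$ equal to $1-\epsilon$ times the corresponding true path. Then $\bar q$ belongs to the family \eqref{eq:smf}. Wherever $\bar q>0$ we have $\|\bx_{it}-(1-\epsilon)\bx^*_{it}\|_2\le C\epsilon$, and hence
\begin{equation}\label{eq:support}
\|\bx_{it}\|_2\le C,\qquad \|\bx_{it}-\bx^*_{it}\|_2\le2C\epsilon,\qquad
|\theta_{ijt}-\theta^*_{ijt}|\le4C^2\epsilon .
\end{equation}

We now compare $\bar q$, at any such point, with the density $p$ of the unrestricted prior. By \eqref{eq:truth} and \eqref{eq:rate}, the exponent in \eqref{eq:walk} is at most $(\pi^2d/C^2+C_0^2)\,nT\epsilon^2$. Since $\tau\ge s$, each coordinate path $x$ also satisfies
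\[
\frac{\phi_s(x_1-m_1)}{\phi_{\sigma_0}(x_1)}\prod_{t=2}^T\frac{\phi_s(\Delta x_t)}{\phi_\tau(\Delta x_t)}
\le\frac{\sigma_0\,e^{C^2/2}}{s}\Bigl(\frac\tau s\Bigr)^{T-1}\le e^{C^2/2}\sqrt{2e\,nT^2}.
\]
Multiplying over the $nd$ paths gives
\[
\log\frac{\bar q(\X)}{p(\X\mid\tau^2,\sigma_0^2)}\lesssim n\{nT\epsilon^2+\log(nT)\}\lesssim\Lambda .
\]
For the scales, $p(\sigma_0^2)$ is bounded above and away from zero on $[1,2]$, so by \eqref{eq:rate}
\begin{equation}\label{eq:scalecost}
\log\frac{\bar q(\tau^2)\,\bar q(\sigma_0^2)}{p(\tau^2)\,p(\sigma_0^2)}
=\log\frac T{s^2}+(1-c_\tau)\log\tau^2+d_\tau\tau^2+O(1)
\lesssim\log(nT)+s^2\lesssim\Lambda .
\end{equation}
Conditioning on $B$ only increases the prior density on $B$, and $\bar q(B)=1$ by \eqref{eq:support}. Thus, for either prior and some constant $K$,
\begin{equation}\label{eq:kl}
\KL{\bar q}{\Pi}\le K\Lambda .
\end{equation}

\smallskip
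\noindent\textbf{The R\'enyi risk.}
Abbreviate $D_\alpha(\X,\X^*)$ to $D_\alpha$, and define
\[
W=\int R^\alpha e^{(1-\alpha)D_\alpha}\,\rd\Pi,\qquad V=\int R^{-1}\,\rd\bar q .
\]
For fixed data, $\log R$ is bounded on $B$, so $\KL{\hat q}{\Pi_\alpha}\le\KL{\bar q}{\Pi_\alpha}<\infty$. Jensen's inequality gives the first and last lines of
\begin{equation}\label{eq:chain}
\begin{aligned}
(1-\alpha)\int D_\alpha\,\rd\hat q
&\le\KL{\hat q}{\Pi_\alpha}+\log\int e^{(1-\alpha)D_\alpha}\,\rd\Pi_\alpha\\
&\le\KL{\bar q}{\Pi_\alpha}+\log(W/Z)\\
&=\KL{\bar q}{\Pi}-\alpha\int\log R\,\rd\bar q+\log W\\
&\le \KL{\bar q}{\Pi}+\alpha\log V+\log W .
\end{aligned}
\end{equation}
Neither $\Pi$ nor $\bar q$ depends on the data, so we may take expectations inside the nonnegative integrals $W$ and $V$. The definition of $D_\alpha$ gives $\E W=1$. Lemma~\ref{lem:moment} with $a=-1$, together with \eqref{eq:support}, gives $\E V\le\exp(16\kappa C^4\Lambda)$. By Markov's inequality, with probability at least $1-2e^{-\Lambda}$,
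\[
\log W\le\Lambda\qquad\mbox{and}\qquad\log V\le(16\kappa C^4+1)\Lambda .
\]
Substituting these bounds and \eqref{eq:kl} into \eqref{eq:chain} proves \eqref{eq:renyi}, since $\Lambda\le2n(n-1)T\epsilon^2$.

\smallskip
\noindent\textbf{The squared loss.}
Lemma~\ref{lem:moment} with $a=\alpha$ reads
\[
D_\alpha=\frac\alpha2\sum_{t=1}^T\sum_{i\ne j}\psi''(\eta_{ijt})\,(\theta_{ijt}-\theta^*_{ijt})^2 .
\]
For the Gaussian likelihood, $\psi''=\sigma^{-2}$. For the restricted prior, $\hat q(B)=1$ because $\KL{\hat q}{\Pi_\alpha}<\infty$. On $B$ every $\eta_{ijt}$ lies in $[-C^2,C^2]$, where $\psi''$ has a positive minimum. In both cases \eqref{eq:square} follows from \eqref{eq:renyi}.
\end{proof}

\subsection{Auxiliary Lemma}

In both models \eqref{eq:model}, an edge with parameter $\theta\in\mathbb R$ has density $h(y)\exp\{\theta S(y)-\psi(\theta)\}$. In the Gaussian case $S(y)=y/\sigma^2$ and $\psi(\theta)=\theta^2/(2\sigma^2)$. In the Bernoulli case $S(y)=y$ and $\psi(\theta)=\log(1+e^\theta)$. Thus $\psi''$ is continuous and $0<\psi''\le\kappa$, with $\kappa=\sigma^{-2}$ and $\kappa=1/4$ respectively.

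\begin{lemma}[Moments of the likelihood ratio]\label{lem:moment}
For every $\X$ and every real $a\notin\{0,1\}$, there are real numbers $\eta_{ijt}$ such that
\[
\log\E\{R(\X)^a\}=\frac{a(a-1)}2\sum_{t=1}^T\sum_{i\ne j}\psi''(\eta_{ijt})\,(\theta_{ijt}-\theta^*_{ijt})^2 .
\]
If $0<a<1$, then $\eta_{ijt}$ can be taken between $\theta_{ijt}$ and $\theta^*_{ijt}$.
\end{lemma}

\begin{proof}
By independence it suffices to treat one edge. Put $F(u)=\psi\{\theta^*+u(\theta-\theta^*)\}$. Since the density with parameter $\theta^*+a(\theta-\theta^*)$ integrates to one,
\[
\log\E R^a=F(a)-aF(1)-(1-a)F(0).
\]
This is the error at $a$ of the linear interpolant of $F$ through $0$ and $1$. By two applications of Rolle's theorem, it equals $\frac12a(a-1)F''(u)$ for some $u$ in the smallest interval containing $0$, $1$ and $a$. Take $\eta=\theta^*+u(\theta-\theta^*)$.
\end{proof}

\end{document}
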